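\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{hyperref}

\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\rb}{\overline{\varrho}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Prob}{Prob}
\DeclareMathOperator*{\Argmin}{Argmin}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]

\title{A Short Proof of the Oracle Inequality\\ for Structure-Blind Signal Recovery}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A signal observed in Gaussian noise can be estimated by fitting a filter to the observations by least squares, under an $\ell_1$-constraint in the Fourier domain. Ostrovsky, Harchaoui, Juditsky and Nemirovski proved an exact oracle inequality for this estimator when the signal is near an unknown shift-invariant subspace. We give a self-contained proof of about one page. Its only probabilistic tool is a Chernoff bound for nonnegative quadratic forms. The argument gives a stronger inequality, for the squared loss and for all feasible filters at once. It also covers the penalized estimator and dependent sub-Gaussian noise.
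\end{abstract}

\section{Introduction}
Let $m,n\in\Z_+$ and $\sigma>0$. An unknown complex sequence $x=(x_t)_{t\in\Z}$ is observed through
\begin{equation}\label{eq:model}
y_\tau=x_\tau+\sigma\zeta_\tau,\qquad -m\le\tau\le n,
\end{equation}
where the real and imaginary parts of the $\zeta_\tau$ are independent $\mathcal N(0,1)$ variables. The values $x_0,\dots,x_n$ are to be estimated by
\[
\wh x_t=\sum_{\tau=0}^m\wh\varphi_\tau y_{t-\tau},
\]
with a filter $\wh\varphi$ computed from the same observations.

In \cite{JN09,HJNO15}, the filter minimizes the uniform norm of the Fourier transform of the residual, subject to a bound on the $\ell_1$-norm of its own Fourier transform. Ostrovsky, Harchaoui, Juditsky and Nemirovski \cite{OHJN} replaced the uniform fit by least squares. Their main result, \cite[Theorem 2.1]{OHJN}, says that the loss of the fitted filter exceeds that of a given feasible filter only by a small remainder, provided $x$ is close to a shift-invariant subspace of low dimension. The result was extended to two-sided and predictive filters in \cite{HJNO18}, and its proof was reused for approximate minimizers in \cite{OH18}. For signals lying exactly in the subspace, Ostrovskii \cite{O24} obtained nearly minimax bounds by adding an $\ell_\infty$-constraint. That analysis also relies on zero padding and on sums of trigonometric kernels over grids.

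The difficulty is that the regressors are shifts of $y$, so they contain the noise. In \cite{OHJN} this leads to indefinite Gaussian quadratic forms. Their means are estimated through circulant matrices and a zero-padding lemma, and their deviations are estimated separately. A second analysis is then needed for the competing filter. We know of no shorter published route to the theorem.

In this note:
\begin{itemize}
\item we prove the theorem without these steps, by dominating the troublesome term pointwise by a nonnegative form, and by using convexity to dispose of the competing filter;
\item we obtain the inequality for the squared loss, on one event for all feasible filters;
\item we deduce the inequality for the penalized estimator, and observe that independence of the noise is not needed.
\end{itemize}
The convexity argument is standard in regression; see \cite{KLT} and \cite[Proposition 3.2]{BLT}. Section~\ref{sec:disc} says which other ingredients are borrowed. No outside result is used in the proofs beyond textbook facts.

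\paragraph{Filters}
As in \cite{OHJN}, $\C(\Z)$ denotes the space of two-sided complex sequences, and $\C(\Z_k^l)$ the subspace of those vanishing outside $\{k,\dots,l\}$. A filter is an element of $\C(\Z_0^m)$. We regard $\zeta$ as an element of $\C(\Z_{-m}^n)$, and write $a_0^n\in\C(\Z_0^n)$ for the restriction of a sequence $a$. Put
\[
[\Delta a]_t=a_{t-1},\qquad \varphi*a=\sum_{\tau=0}^m\varphi_\tau\Delta^\tau a,\qquad
\langle a,b\rangle_n=\sum_{t=0}^n\overline{a_t}\,b_t,\qquad \|a\|_{n,2}^2=\langle a,a\rangle_n .
\]
Throughout, $M=m+1$ and $r=(n+1)/M$.

\paragraph{Fourier transform}
For a finitely supported $a$, let $\wt a(\theta)=\sum_t a_te^{2\pi\imath\theta t}$, so that $\int_0^1|\wt a|^2=\|a\|_2^2$. We measure filters by the norm
\[
\varrho(\varphi)=\sum_{k=0}^m|\wt\varphi(k/M)|.
\]
This is $\sqrt M$ times the $\ell_1$-norm of the unitary discrete Fourier transform, or $\sqrt{m+1}\,\|\varphi\|^*_{m,1}$ in the notation of \cite{OHJN}.

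\section{Oracle inequality for constrained recovery}\label{sec:con}
For $\rb>0$, the constrained estimator is $\wh\varphi*y$, where
\begin{equation}\label{eq:con}
\wh\varphi\in\Argmin_{\varphi\in\C(\Z_0^m)}\big\{\|y-\varphi*y\|_{n,2}:\ \varrho(\varphi)\le\rb\big\}.
\end{equation}
The hypothesis on the signal is that of \cite{OHJN}.

\paragraph{Assumption A}
{\em There is a subspace $\cS\subset\C(\Z)$ of dimension $s$, with $\Delta\cS=\cS$, such that
\[
x=x^{\cS}+\varepsilon,\qquad x^{\cS}\in\cS,\qquad \|\Delta^\tau\varepsilon\|_{n,2}\le\sigma\varkappa\quad(0\le\tau\le m).
\]}

\noindent For $0<\alpha\le1$, set
\[
u=\ln[3/\alpha],\qquad K=\varkappa\sqrt{8u},\qquad \Lambda=(6+4r)\ln[3M/\alpha].
\]
The following theorem is proved in Appendix~\ref{sec:proof}.

\begin{theorem}\label{th:con}
Under Assumption A, with probability at least $1-\alpha$, every solution of \eqref{eq:con} satisfies
\begin{equation}\label{eq:main}
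\|x-\wh\varphi*y\|_{n,2}^2\le\min_{\varrho(\varphi^o)\le\rb}\|x-\varphi^o*y\|_{n,2}^2+4\sigma^2\big[s+u+\rb\,(K+\Lambda)\big].
\end{equation}
\end{theorem}

If $m=n\ge1$ and $\alpha\le1/2$, then $u\le3\ln[1/\alpha]$ and $\Lambda\le40\ln[n/\alpha]$. Taking square roots in \eqref{eq:main} therefore gives the main theorem of \cite{OHJN}.

\begin{corollary}\label{cor:con}
Let $m=n\ge1$, $\rb\ge1$, $\varrho(\varphi^o)\le\rb$ and $0<\alpha\le1/2$. Under Assumption A, with probability at least $1-\alpha$,
\begin{equation}\label{eq:orig}
\|x-\wh\varphi*y\|_{n,2}\le\|x-\varphi^o*y\|_{n,2}+C\sigma\sqrt{s+\rb\big(\varkappa\sqrt{\ln[1/\alpha]}+\ln[n/\alpha]\big)},
\end{equation}
where one may take $C=14$.
\end{corollary}

\paragraph{Confidence level and constants}
In \cite{OHJN}, inequality \eqref{eq:orig} is printed for all $\alpha\le1$. It abbreviates the statement proved there, \cite[Theorem B.1]{OHJN}, which allows $m\ne n$ and has $\ln[16/\alpha]$ in place of $\ln[1/\alpha]$. Theorem~\ref{th:con} implies that statement for all $m$, $n$ and $\alpha$, up to an absolute factor in the remainder. Appendix~\ref{sec:misc} recovers its numerical constants too. It also shows that \eqref{eq:orig}, read literally, fails for $\alpha$ very close to $1$, so some restriction on $\alpha$ in the corollary is necessary.

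\section{Oracle inequality for penalized recovery}\label{sec:pen}
The penalized estimator uses the filter
\begin{equation}\label{eq:pen}
\wh\varphi\in\Argmin_{\varphi\in\C(\Z_0^m)}\big\{\|y-\varphi*y\|_{n,2}^2+\lambda\varrho(\varphi)\big\}.
\end{equation}

\begin{theorem}\label{th:pen}
Suppose that Assumption A holds, and fix a filter $\varphi^o$. With probability at least $1-\alpha$, the following holds for every solution of \eqref{eq:pen}.

\smallskip\noindent $1^o$. If $\lambda\ge2\sigma^2\Lambda$, then
\[
\|x-\wh\varphi*y\|_{n,2}^2\le\|x-\varphi^o*y\|_{n,2}^2+2\lambda\varrho(\varphi^o)+4\sigma^2(s+1+u)+2\sigma^2K\varrho(\wh\varphi).
\]
$2^o$. If $\lambda\ge2\sigma^2(\Lambda+K)$, then the last term can be omitted.
\end{theorem}

For $m=n\ge1$, these two conditions on $\lambda$ follow from the respective hypotheses of \cite[Theorem 3.1]{OHJN}. Since $4\sigma^2u\le\lambda$, taking square roots gives both parts of that theorem, with the same reading of $\ln[1/\alpha]$ as above.

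\section{Discussion}\label{sec:disc}
Three ideas are kept from \cite{OHJN}: splitting the noise along $\cS$, expanding the filter in the Fourier basis, and bounding the contribution of $\varepsilon$ by a sum of squares. The logarithmic growth of the $L^1$-norm of the Dirichlet kernel is classical, and \cite[Lemma B.1]{OHJN} is a discrete version of it. Two changes account for the simplification.

The first concerns the term that is quadratic in the noise. In \cite[Section B.3, step $3^o$]{OHJN}, it is maximized over a phase and split into two indefinite Hermitian forms. Their Frobenius norms are computed, and their traces are bounded through the nuclear norm of a circulant matrix and the zero-padding lemma. An extension of the Laurent--Massart inequality \cite{LM} to indefinite forms is then applied. Here the pointwise inequality \eqref{eq:dominate} replaces the term by a nonnegative form, whose trace and largest eigenvalue are bounded at sight. Since we integrate over the whole circle, there are no two Fourier grids to compare.

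The second concerns the competing filter $\varphi^o$. The argument of \cite{OHJN} uses only that $\varphi^o$ fits the data no better than $\wh\varphi$. This leaves a cross term for $\varphi^o$, which takes three more deviation bounds, and a quadratic inequality to solve at the end (steps $4^o$ and $5^o$ there). First-order optimality supplies a negative square that makes both steps unnecessary. It is also the reason why the bound holds for the squared loss and uniformly in $\varphi^o$.

The law of the noise enters our proof only through Lemma~\ref{lem:dev}. Consequently, Theorems~\ref{th:con} and~\ref{th:pen} hold with the same constants whenever
\begin{equation}\label{eq:subg}
\E\exp\Re(a^H\zeta)\le\exp(\|a\|_2^2/2)\qquad\text{for all }a\in\C^{m+n+1};
\end{equation}
see Appendix~\ref{sec:misc}. This includes independent random signs, and centered real Gaussian noise with any covariance matrix bounded by the identity.

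\appendix

\section{Preliminaries}
\paragraph{Elementary filters}
For $0\le k\le m$, define the filter $b^k$ by $b^k_\tau=M^{-1}e^{-2\pi\imath k\tau/M}$, $0\le\tau\le m$. By discrete Fourier inversion, every filter $\psi$ can be written as
\begin{equation}\label{eq:atoms}
\psi=\sum_{k=0}^m c_kb^k,\qquad\text{with } c_k=\wt\psi(k/M)\ \text{ and }\ \sum_{k=0}^m|c_k|=\varrho(\psi).
\end{equation}
Let $w_k=|\wt{b^k}|$. Summing a geometric series gives $w_k(k/M+\theta)=|\sin\pi M\theta|/(M|\sin\pi\theta|)$. Hence
\begin{equation}\label{eq:kernel}
w_k\le1,\qquad \int_0^1w_k\le2\int_0^{1/2}\min\Big\{1,\frac1{2M\theta}\Big\}\,d\theta=\frac{\ln[eM]}{M}.
\end{equation}

\paragraph{Deviation bound}
For a Hermitian form $q(z)=z^HBz$, write $\Tr q=\Tr B$. The trace is linear in $q$, and the form $|a^Hz|^2$ has trace $\|a\|_2^2$. We need only the following crude version of \cite[Lemma 1]{LM}.

\begin{lemma}\label{lem:dev}
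If $0\le q(z)\le\beta\|z\|_2^2$ for all $z$, then $\Prob\{q(\zeta)>4\Tr q+4\beta v\}\le e^{-v}$ for every $v\ge0$.
\end{lemma}
\begin{proof}
The case $\beta=0$ is trivial, so rescale to $\beta=1$. Let $\mu_j\in[0,1]$ be the eigenvalues of $q$. The law of $\zeta$ is unitarily invariant, and the $|\zeta_j|^2/2$ are independent standard exponential variables. Thus
\[
\E e^{q(\zeta)/4}=\prod_j(1-\mu_j/2)^{-1}\le\prod_j(1+\mu_j)\le e^{\Tr q},
\]
and Markov's inequality finishes the proof.
\end{proof}

\section{Proofs for Sections~\ref{sec:con} and~\ref{sec:pen}}
\subsection{Proof idea}
Convexity reduces the theorem to bounding $\langle\eta,b^k*\varepsilon\rangle_n$ and $\langle\eta,b^k*\zeta\rangle_n$, where $\eta$ is the part of the noise orthogonal to $\cS$. In the second product, $\eta$ and $\zeta$ are dependent. We separate them frequency by frequency, using $2|\wt\eta||\wt\zeta|\le|\wt\eta|^2+|\wt\zeta|^2$. This discards all cancellation and, by \eqref{eq:kernel}, costs a logarithm in the trace. But the eigenvalues of the resulting form are at most $1$. So this logarithm is added to the one from the union bound over $k$, rather than multiplied by it, and the order of the bound is unaffected.

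\subsection{Proof of Theorem~\ref{th:con}}\label{sec:proof}
Let $\cV=\{a_0^n:a\in\cS\}$, so that $\dim\cV\le s$. In $\C(\Z_0^n)$, decompose $\zeta_0^n=\xi+\eta$ with $\xi\in\cV$ and $\eta\perp\cV$.

\paragraph{$1^o$.}
Let $\varphi^o$ be any feasible filter, and put
\[
\psi=\wh\varphi-\varphi^o,\qquad h=\psi*y,\qquad D=\|x-\wh\varphi*y\|_{n,2}^2-\|x-\varphi^o*y\|_{n,2}^2 .
\]
Expanding the squared norm of $x-\varphi^o*y=(x-\wh\varphi*y)+h$ and using \eqref{eq:model}, we get
\begin{equation}\label{eq:identity}
D=2\sigma\Re\langle\xi+\eta,h\rangle_n-\|h\|_{n,2}^2-2\Re\langle y-\wh\varphi*y,h\rangle_n .
\end{equation}
The quantity $2\Re\langle y-\wh\varphi*y,h\rangle_n$ is the derivative of $\|y-(\wh\varphi-t\psi)*y\|_{n,2}^2$ at $t=0$. It is nonnegative, because $\wh\varphi-t\psi$ is feasible for $0\le t\le1$. Next, $2\sigma\Re\langle\xi,h\rangle_n-\|h\|_{n,2}^2\le\sigma^2\|\xi\|_2^2$. Finally, $\psi*x^{\cS}\in\cS$ by shift invariance, so $\langle\eta,\psi*x^{\cS}\rangle_n=0$. Therefore
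\begin{equation}\label{eq:reduction}
D\le\sigma^2\|\xi\|_2^2+2\sigma|\langle\eta,\psi*\varepsilon\rangle_n|+2\sigma^2|\langle\eta,\psi*\zeta\rangle_n| .
\end{equation}
By \eqref{eq:atoms} and $\varrho(\psi)\le2\rb$, inequality \eqref{eq:main} holds on the event
\begin{equation}\label{eq:event}
\|\xi\|_2^2\le4(s+u),\qquad \max_k|\langle\eta,b^k*\varepsilon\rangle_n|\le\sigma K,\qquad \max_k|\langle\eta,b^k*\zeta\rangle_n|\le\Lambda,
\end{equation}
which does not involve $\varphi^o$. It remains to show that each of these three bounds fails with probability at most $e^{-u}=\alpha/3$. For the first, apply Lemma~\ref{lem:dev} to $q(\zeta)=\|\xi\|_2^2$, with $\Tr q\le s$ and $\beta=1$.

\paragraph{$2^o$.}
Since $\eta$ is an orthogonal projection of $\zeta_0^n$, for any fixed sequence $a$ the form $\zeta\mapsto|\langle\eta,a\rangle_n|^2$ has trace at most $\|a\|_{n,2}^2$. So the form $q(\zeta)=\sum_k|\langle\eta,b^k*\varepsilon\rangle_n|^2$ satisfies
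\[
\Tr q\le\sum_{t=0}^n\sum_{k=0}^m\big|[b^k*\varepsilon]_t\big|^2=\sum_{t=0}^n\frac1M\sum_{\tau=0}^m|\varepsilon_{t-\tau}|^2\le\sigma^2\varkappa^2,
\]
by the discrete Parseval identity and Assumption A. The eigenvalues of $q$ are at most its trace, so Lemma~\ref{lem:dev} applies with $\beta=\sigma^2\varkappa^2$. As $u\ge1$, it gives $q(\zeta)\le4\sigma^2\varkappa^2(1+u)\le\sigma^2K^2$ with probability at least $1-\alpha/3$. This implies the second bound in \eqref{eq:event}.

\paragraph{$3^o$.}
The sequence $\eta$ vanishes outside $\{0,\dots,n\}$. Hence Parseval's identity on the circle gives
\begin{equation}\label{eq:dominate}
|\langle\eta,b^k*\zeta\rangle_n|=\Big|\int_0^1\overline{\wt\eta}\;\wt{b^k}\,\wt\zeta\,\Big|\le\frac12\int_0^1w_k\,\big(|\wt\eta|^2+|\wt\zeta|^2\big)=:q_k(\zeta).
\end{equation}
Since $w_k\le1$, we have $0\le q_k(\zeta)\le\frac12(\|\eta\|_2^2+\|\zeta\|_2^2)\le\|\zeta\|_2^2$. For each $\theta$, the form $|\wt\zeta(\theta)|^2$ has trace $m+n+1$, and the form $|\wt\eta(\theta)|^2$ has trace at most $n+1$, by the first sentence of $2^o$. Thus, by \eqref{eq:kernel},
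\[
4\Tr q_k\le2(m+2n+2)\,\frac{\ln[eM]}{M}\le(2+4r)\ln[3M/\alpha].
\]
Lemma~\ref{lem:dev} with $\beta=1$ and $v=\ln[3M/\alpha]$ now gives $\Prob\{q_k(\zeta)>\Lambda\}\le\alpha/(3M)$. A union bound over the $M$ values of $k$ proves the third bound in \eqref{eq:event}, and with it the theorem. \qed

\subsection{Proof of Theorem~\ref{th:pen}}\label{sec:proofpen}
Enlarge $\cV$ by adjoining the deterministic vector $[\varphi^o*\varepsilon]_0^n$. The probability estimates above hold for any deterministic $\cV$, so \eqref{eq:event}, with $s+1$ in place of $s$, still has probability at least $1-\alpha$. Now $\langle\eta,\psi*\varepsilon\rangle_n=\langle\eta,\wh\varphi*\varepsilon\rangle_n$. On this event, the right-hand side of \eqref{eq:reduction} is therefore at most
\begin{equation}\label{eq:R}
R:=4\sigma^2(s+1+u)+2\sigma^2K\varrho(\wh\varphi)+2\sigma^2\Lambda\big[\varrho(\wh\varphi)+\varrho(\varphi^o)\big].
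\end{equation}
Compare $\wh\varphi$ with $\wh\varphi-t\psi$ in \eqref{eq:pen}, use the convexity of $\varrho$, and let $t\downarrow0$. This gives
\[
2\Re\langle y-\wh\varphi*y,h\rangle_n\ge\lambda\big[\varrho(\wh\varphi)-\varrho(\varphi^o)\big].
\]
Inserting it in \eqref{eq:identity} and arguing as in $1^o$, we obtain $D\le R+\lambda[\varrho(\varphi^o)-\varrho(\wh\varphi)]$. Both claims follow. \qed

\section{Miscellaneous proofs}\label{sec:misc}
This appendix justifies three side remarks. None of them is used in the proofs above.

\paragraph{Sub-Gaussian noise}
We use the Gaussian linearization of \cite{HKZ}. Assume \eqref{eq:subg}, let $q(z)=z^HBz$ with $0\preceq B\preceq I$, and let $g$ be independent of $\zeta$, with the Gaussian law of \eqref{eq:model}. Integrating first in $g$, and then first in $\zeta$, we get
\[
\E e^{q(\zeta)/4}=\E\exp\big(\Re(g^HB^{1/2}\zeta)/\sqrt2\big)\le\E e^{q(g)/4}\le e^{\Tr q}.
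\]
So Lemma~\ref{lem:dev} remains true.

\paragraph{The constants of \cite[Theorem B.1]{OHJN}}
For a fixed feasible $\varphi^o$, that theorem bounds the difference $\|x-\wh\varphi*y\|_{n,2}-\|x-\varphi^o*y\|_{n,2}$, with probability at least $1-\alpha$, by
\begin{equation}\label{eq:B1}
2\sigma\Big[\sqrt{\rb V_\alpha^2+(\rb+1)c_\alpha\varkappa}+\sqrt{2s}+c_\alpha\Big],
\end{equation}
where $c_\alpha^2=2\ln[16/\alpha]$ and $V_\alpha^2=2(1+4\sqrt r)^2\ln[55(m+n+1)/\alpha]$. To recover it, use $|\wt\eta||\wt\zeta|\le|\wt\eta|^2+\frac14|\wt\zeta|^2$ in \eqref{eq:dominate}. By the Cauchy--Schwarz inequality,
\[
\int_0^1w_k|\wt\eta|^2\le\|b^k\|_2\,\|\eta\|_2\,\max_\theta|\wt\eta(\theta)|\le\sqrt r\,\|\eta\|_2^2 .
\]
The new form $q_k$ thus admits $\beta=\sqrt r+\frac14$, and $4\Tr q_k\le(1+5r)\ln[eM]$. So $\Lambda$ may be replaced by $(2+4\sqrt r+5r)\ln[3M/\alpha]\le V_\alpha^2$. Enlarge $\cV$ as in Appendix~\ref{sec:proofpen}. Since $K\le2c_\alpha\varkappa$ and $1+u\le c_\alpha^2$, the bounds \eqref{eq:reduction} and \eqref{eq:R} give
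\[
D\le4\sigma^2\big[\rb V_\alpha^2+\rb c_\alpha\varkappa+s+c_\alpha^2\big].
\]
The square root of the right-hand side is at most \eqref{eq:B1}.

\paragraph{Failure of \eqref{eq:orig} for $\alpha$ near $1$}
Take $m=n\ge2$ and $\sigma=\rb=1$. Let $x_{-1}=n^3$ and $x_t=0$ otherwise. Assumption A holds with $\cS$ the constant sequences, $s=1$, $\varepsilon=x$ and $\varkappa=n^3$. The filter $\varphi^o=0$ has zero loss. By the usual $\chi^2$ tail bounds, outside an event of probability $O(e^{-cn})$ for some $c>0$,
\[
\|\zeta\|_2\le n,\qquad \|\zeta\|_{n,2}\ge\sqrt n,\qquad |\zeta_n|\le\sqrt n/2 .
\]
Assume these bounds, and define $\varphi_0=0$ and $\varphi_{t+1}=\zeta_t/n^3$ for $0\le t<n$. Then $\varrho(\varphi)\le(n+1)\|\varphi\|_2\le1$, so $\varphi$ is feasible. Moreover, $[\varphi*x]_t=y_t$ for $0\le t<n$, $[\varphi*x]_n=0$, and $\|\varphi*\zeta\|_{n,2}\le\sqrt{n+1}\,\|\varphi\|_2\|\zeta\|_2\le1$. The optimal value of \eqref{eq:con} is therefore at most $|\zeta_n|+1$, and
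\[
\|x-\wh\varphi*y\|_{n,2}\ge\|\zeta\|_{n,2}-|\zeta_n|-1\ge\sqrt n/2-1 .
\]
For $\alpha=\exp(-n^{-6})$, however, \eqref{eq:orig} would bound this loss by $C\sqrt{3+\ln n}$ with probability at least $1-\alpha\ge n^{-6}/2$. Whatever the absolute constant $C$, this is impossible for large $n$.

\end{document}
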